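# Exact Invariant Kernels for Every Compact Group from the Fewest Unlabeled Templates

Claude

*Autonomous unpublished manuscript*

## Abstract

A group-invariant kernel is normally computed by integrating over a known group. Pal and Savvides showed that the orbits of unlabeled templates can replace the group, provided that the inputs lie in the span of the templates in feature space. For the Gaussian kernel, this forces the inputs to be templates. We remove the span hypothesis. For every closed subgroup of $O(d)$ and every $M\ge3$, we give a necessary and sufficient condition for the orbits of $M$ random templates to determine all invariant kernels exactly on $\mathbb R^d\times\mathbb R^d$. Three orbits suffice whenever they span $\mathbb R^d$, whereas two spanning orbits need not suffice. For $d\ge5$, the number of templates needed in the worst case is exactly $\lceil d/2\rceil$. These results take the orbit-recovery theorem of Mixon and Vose from finite groups to all compact groups.

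## 1 Introduction

The transformations that a classifier should ignore are often unknown, even when examples of their effect are easy to collect. One then has a few unlabeled vectors, called templates, together with their transformed versions. We ask how many templates are needed to compute the kernel that full knowledge of the group would give.

**Prior Art: Invariant Kernels from Templates.** Haasdonk and Burkhardt (2007) built invariant kernels by group integration, and Anselmi et al. (2013) built invariant features from template orbits. Theorem 3.1 of Pal and Savvides (2015) expresses the integrated kernel $k_\Psi(x,y)$ through the orbits of a template set $T$, assuming that $\phi(x),\phi(y)\in\operatorname{span}\phi(T)$ for the feature map $\phi$. To cover all of $\mathbb R^d$, this assumption requires $d$ templates for the linear kernel and $\binom{d+p}{p}$ for $(1+\langle x,y\rangle)^p$. No finite set meets it for the Gaussian kernel. Mroueh et al. (2015) and Raj et al. (2017) approximate invariant kernels with random templates, whose number grows with the required accuracy.

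**Prior Art: Sampled Group Elements.** Tahmasebi et al. (2026) and Soleymani et al. (2026) obtain approximate or exact invariance from few random group elements. Their learners can apply these elements to new inputs. Here the transformations themselves are never available.

**Prior Art: Recovering a Group from Orbits.** The closest result is due to Mixon and Vose (2024). They recover a *finite* $G\le O(d)$ from $M\ge2$ generic orbits, provided that the codimension of their span is smaller than the dimension of every nontrivial representation of $G$. We borrow their idea of passing to the symmetry group of the observed orbits. Their proof counts orbit points and does not apply to infinite groups. Indeed, we show that its conclusion fails for such groups. Cahill et al. (2023) and Ennes and Tinarrage (2023) estimate connected Lie groups from point clouds. Our question is when finitely many orbits determine all the others.

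**Motivating Problems.** We study exact forms of the two problems of Pal and Savvides.

***Problem 1 (Unlabeled orbits).*** *Compute $k_\Psi(x,y)$ for all $x,y$ from the orbits of as few templates as possible.*

***Problem 2 (Partial orbits).*** *Do so when only a small part of each orbit is seen.*

**Contributions.**

1. We decide Problem 1 for every compact orthogonal group and every $M\ge3$, with an explicit rule and a matching impossibility result.
2. We prove that three generic orbits, together with the quadratic invariants, determine every orbit of a compact group.
3. We solve Problem 2 for connected groups, using finitely many transformations that may be arbitrarily close to the identity.

**Organization.** Section 2 reduces kernels to orbits. Section 3 contains the main theorem and the rule. Section 4 treats partial orbits, and Section 5 gives examples. Proofs are collected in Section 7.

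## 2 Exact Invariant Kernels: When all orbits are known

**Premise:** Let $V=\mathbb R^d$, and let $G\le O(d)$ be closed, with Lie algebra $\mathfrak g$ and Haar probability measure $dg$. A continuous positive semi-definite kernel $k$ is *unitary* if $k(gx,gy)=k(x,y)$ for all $g\in G$. Its invariant kernel is
$$k_\Psi(x,y)=\iint k(gx,g'y)\,dg\,dg'=\int_G k(x,gy)\,dg .$$

**Definition 2.1** (*Orbit Equivalence*). Closed groups $G,\widehat G\le O(d)$ are orbit equivalent if $Gx=\widehat Gx$ for every $x\in V$.

**Lemma 2.1** (Kernels and Orbits). *If $\widehat G$ is orbit equivalent to $G$, then for every unitary kernel $k$,*
$$k_\Psi(x,y)=\int_{\widehat G}k(x,hy)\,dh\qquad\text{for all }x,y\in V.\tag{1}$$
*Conversely, for the Gaussian kernel, $k_\Psi$ determines the orbits of $G$.*

Recovering all invariant kernels is therefore the same as recovering $G$ up to orbit equivalence.

**Isotypic Coordinates.** Write $V=\bigoplus_\pi V_\pi$, where $\pi$ runs over the real irreducible representations occurring in $V$. Let $\pi$ have dimension $d_\pi$, multiplicity $m_\pi$ and endomorphism algebra $D_\pi\in\{\mathbb R,\mathbb C,\mathbb H\}$. Put $n_\pi=d_\pi/\dim_{\mathbb R}D_\pi$. We drop the subscript when $\pi$ is fixed.

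We identify $V_\pi$ with $D^{n\times m}$, with inner product $\operatorname{Re}\operatorname{tr}X^*Y$, so that $G$ acts on the left by unitary matrices over $D$. The algebra of operators commuting with $G$ is
$$A=\bigoplus_\pi\operatorname{Mat}_{m_\pi}(D_\pi),$$
where $a$ acts by $X\mapsto Xa^*$. Let $C=A\cap O(d)$. Its Lie algebra $\mathfrak c$ is the skew part of $A$. The symmetric part $Q=\bigoplus Q_\pi$ of $A$ is the space of invariant quadratic forms, so it depends only on the orbits of $G$.

## 3 Exact Invariant Kernels: When only the orbits of a few templates are known

For $T=(t_1,\dots,t_M)\in V^M$, the *observation* is $\mathcal D_G(T)=(t_i,Gt_i)_{i\le M}$. Each orbit is given as a bare set. A *rule* maps an observation to a closed subgroup of $O(d)$, or abstains. It is *correct* if its output is orbit equivalent to the group that produced the observation.

**Definition 3.1** (*Sound Rule*). A rule is sound if, for every closed $G$ and almost every $(u,T)\in O(d)\times V^M$, it either abstains on $u\,\mathcal D_G(T)$ or is correct there for $uGu^{-1}$.

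The random $u$ prevents a rule from succeeding by guessing coordinates.

Call $\pi$ *saturated* if $m_\pi\ge Mn_\pi$, and put
$$r=\sum_\pi d_\pi\max(m_\pi-Mn_\pi,\,0).$$
As the proofs show, $r$ is the codimension of the span of $M$ generic orbits. The decisive condition is:

> $(\star_M)$ Either $r=0$, or exactly one saturated $\pi$ has $d_\pi\le r$, and this $\pi$ has $d_\pi=1$.

**Theorem 3.1** (Exact Kernels from Templates).

*(a) Let $M\ge3$. For every closed $G\le O(d)$ and almost every $T$, the rule of Section 3.1 is correct if $(\star_M)$ holds, and abstains otherwise. In the first case, (1) holds for all unitary kernels and all $x,y\in\mathbb R^d$ simultaneously.*

*(b) Let $M\ge1$. If $(\star_M)$ fails for $G$, then every sound rule abstains on $u\,\mathcal D_G(T)$ for almost every $(u,T)$.*

*(c) For $M=2$, there is a connected $G\le O(8)$ with $r=0$ on which every sound rule abstains for almost every $(u,T)$.*

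The rule in (a) commutes with orthogonal changes of coordinates, so it is sound. It receives no information about $G$, not even the numbers $m_\pi$ and $n_\pi$. When it answers, an SVM trained with (1) is exactly the invariant SVM for the true group.

**Corollary 3.2** (Number of Templates).

*(i) Three templates suffice whenever $m_\pi\le3n_\pi$ for all $\pi$, whatever the dimensions of $V$ and $G$.*

*(ii) For $d\ge5$, the least $M$ for which a single rule is correct for every closed $G\le O(d)$ and almost every $(u,T)$ is $\lceil d/2\rceil$.*

**Relating the Finite Case.** For finite groups, orbit equivalence is equality, and the span condition of Mixon and Vose implies $(\star_M)$. The converse fails: for $G=\{\pm I\}$ their condition requires $d$ orbits, while $(\star_M)$ always holds. The gain comes from discarding groups that could produce the observation only from non-generic templates.

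### 3.1 The Recovery Rule

Let $V_0$ be the span of the observed orbits. Let $S_i$ be the mean of $zz^{\mathsf T}$ over $z\in Gt_i$, with respect to normalized Hausdorff measure. Let $B$ be the real algebra of operators on $V_0$ generated by $S_1,\dots,S_M$. It is closed under transposition, hence semisimple. Call the ranges of its simple summands *blocks*.

1. **Test.** Put $\hat r=d-\dim V_0$. Call a block $P$ *full* if $\dim P=M\operatorname{rank}(S_1|_P)$. Let $\delta(P)$ be the multiplicity of the largest eigenvalue of $S_1|_P$. If $\hat r>0$, abstain unless exactly one full block $P_0$ has $\delta(P_0)\le\hat r$, and this block has $\delta(P_0)=1$.

2. **Take symmetries.** Let $\Gamma$ be the group of all $h\in O(V_0)$ that map each observed orbit to itself. It commutes with $B$.

3. **Correct.** For each summand of $B$ isomorphic to some $\operatorname{Mat}_m(\mathbb C)$, write its block as $U^m$. Here $U$ is a complex Hilbert space, the summand takes linear combinations of the $m$ columns, and $\Gamma$ acts unitarily on $U$. Call a nonzero alternating $\mathbb C$-bilinear form $\omega$ on $U$ *admissible* if the line $\mathbb C\omega$ is $\Gamma$-stable and, for each template, $\omega$ vanishes on every pair of its columns. Let $\widehat G$ be the subgroup of $\Gamma$ fixing all admissible forms of all such blocks.

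4. **Extend.** If $\hat r>0$, let each $h\in\widehat G$ act on $V_0^\perp$ by the sign by which it acts on $P_0$. Return $\widehat G$.

The rule also abstains if a step is undefined. Two identifications in Step 3 differ by a unitary change of columns and a unitary or antiunitary map of $U$, so they give the same group.

### 3.2 Why Three Orbits Suffice

The central fact is a rigidity theorem, which needs no assumption on the span.

**Theorem 3.3** (Three-Orbit Rigidity). *For almost every $(t_1,t_2,t_3)\in V^3$, the following holds. Every closed group $K$ with $G\le K\le O(d)$ that commutes with $Q$ and satisfies $Kt_i=Gt_i$ for $i=1,2,3$ is orbit equivalent to $G$.*

The group $K$ may depend on the templates, and this is the main difficulty. The next two lemmas verify the hypothesis on $Q$. Call $\pi$ *exceptional* if $M=3$, $D=\mathbb H$, and either $m=2$ or $(m,n)=(3,1)$.

**Lemma 3.4** (Covariance Algebra). *Let $M\ge3$ and $r=0$. For almost every $T$, each $S_i|_{V_\pi}$ has $\min(m,n)$ distinct nonzero eigenvalues, each of multiplicity $d_\pi$. Moreover $V_0=V$ and $B=\bigoplus_\pi B_\pi$, where*

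- *$B_\pi=\mathbb R$ if $m=1$;*
- *$B_\pi$ is $C$-conjugate to $\operatorname{Mat}_m(\mathbb C)$ if $\pi$ is exceptional;*
- *$B_\pi=\operatorname{Mat}_m(D)$ in all other cases.*

**Lemma 3.5** (Quadratic Invariants). *Let $M\ge3$ and $r=0$. For almost every $T$, the group $\widehat G$ contains $G$ and commutes with $Q$.*

**The Role of Step 3.** For $M\ge4$, the proof shows that Step 3 changes nothing. For $M=3$ it is needed. Let the unit quaternions act on $\mathbb H^{1\times2}$ from the left. By Lemma 3.4, after a change of basis, each of three generic orbits meets $\mathbb C^{1\times2}$. Right multiplication by $\mathbf i$ preserves these three orbits but moves the orbit of $(1,\mathbf j)$. So $\Gamma$ gives the wrong kernel.

## 4 Exact Invariant Kernels: When the template orbits are partially observed

**Theorem 4.1** (Partial Orbits). *Fix $t\in V$ and an integer $N>d(d-1)/2$. From each connected component of $G$, draw $N$ independent elements $g$ whose laws are absolutely continuous with respect to Haar measure. Let $Y$ be the set of resulting vectors $gt$. Almost surely,*
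$$Gt=\bigcap\{Kt:\ K\le O(d)\text{ closed},\ Y\subseteq Kt\}.$$

For connected $G$, Theorem 3.1(a) therefore needs only $d(d-1)/2+1$ transformed copies of each template. The transformations may all lie in an arbitrarily small neighborhood of the identity, and the resulting kernel is still exactly invariant under the whole group.

## 5 Examples

Evaluating $(\star_M)$ gives the following values.

| Group and space | Least sufficient $M\ge3$ |
|---|---|
| $SO(3)$ on band-limited spherical images with three channels | $3$ |
| $SO(3)$ on $p$ points in $\mathbb R^3$ | $\max(3,\lceil p/3\rceil)$ |
| $SO(2)$ on trigonometric polynomials of degree at most $L\ge1$, with $c\ge3$ channels | $c$ |
| $\{\pm I\}$ on $\mathbb R^d$ | $3$ |
| $\{I,\operatorname{diag}(I_p,-I_q)\}$ with $3\le p<q$ | $p+1$ |

## 6 Conclusion

From three templates on, the number needed for an exact invariant kernel is governed by the multiplicities of the representation on the input space. The dimension of the feature space plays no part. These results concern noiseless data, and we make no claim about running time. We have not classified the groups for which one or two templates already suffice.

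## References

- F. Anselmi, J. Leibo, L. Rosasco, J. Mutch, A. Tacchetti, T. Poggio. Unsupervised learning of invariant representations in hierarchical architectures. 2013.
- R. Balan, P. Casazza, D. Edidin. On signal reconstruction without phase. *Appl. Comput. Harmon. Anal.*, 2006.
- T. Bendory, D. Edidin. The sample complexity of sparse multireference alignment and single-particle cryo-electron microscopy. *SIAM J. Math. Data Sci.*, 2024.
- G. Bredon. *Introduction to Compact Transformation Groups*. 1972.
- J. Cahill, D. Mixon, H. Parshall. Lie PCA: density estimation for symmetric manifolds. *Appl. Comput. Harmon. Anal.*, 2023.
- T.-Y. Chien, S. Waldron. A characterization of projective unitary equivalence of finite frames and applications. *SIAM J. Discrete Math.*, 2016.
- H. Ennes, R. Tinarrage. LieDetect: detection of representation orbits of compact Lie groups from point clouds. arXiv:2309.03086, 2023.
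- B. Haasdonk, H. Burkhardt. Invariant kernel functions for pattern analysis and machine learning. *Machine Learning*, 2007.
- D. Mixon, B. Vose. Recovering a group from few orbits. arXiv:2411.17434, 2024.
- Y. Mroueh, S. Voinea, T. Poggio. Learning with group invariant features: a kernel perspective. arXiv:1506.02544, 2015.
- A. Onishchik, E. Vinberg. *Lie Groups and Algebraic Groups*. 1990.
- D. Pal, M. Savvides. Unitary-group invariant kernels and features from transformed unlabeled data. arXiv:1511.05943, 2015.
- R. Palais. *The Classification of G-Spaces*. Mem. Amer. Math. Soc. 36, 1960.
- A. Raj, A. Kumar, Y. Mroueh, P. T. Fletcher, B. Schölkopf. Local group invariant representations via orbit embeddings. *AISTATS*, 2017.
- A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031, 2026.
- B. Tahmasebi, M. Weber, S. Jegelka. Data augmentation: a Fourier analysis perspective. arXiv:2606.24418, 2026.

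## 7 Supplementary Material

We use three classical facts.

- **(F1)** The closed subgroups of $O(d)$ form countably many conjugacy classes (Palais, 1960).
- **(F2)** An orthogonal representation of a compact Lie group has an open invariant set of *principal* vectors, whose complement is null. Their stabilizers are conjugate, and each acts trivially on the normal space of the orbit (Bredon, 1972).
- **(F3)** Closed subgroups of $O(d)$ and their orbits are real algebraic sets, and invariant polynomials separate orbits (Onishchik and Vinberg, 1990).

When proving that a statement holds almost everywhere, we may take the templates to be independent standard Gaussians.

### 7.1 Proof of Lemma 2.1

An orbit carries a unique invariant probability measure. Normalized Hausdorff measure is invariant under isometries, so it is that measure for both $G$ and $\widehat G$. This gives (1).

For the Gaussian kernel, $k_\Psi(\cdot,y)$ is the convolution of a Gaussian with the measure on $Gy$. The Fourier transform of a Gaussian has no zeros, so the convolution determines the measure and hence its support. ∎

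### 7.2 Two Lemmas for Theorem 3.3

**Lemma 7.1.** *The closed groups $K$ with $G\le K\le O(d)$ form countably many classes under conjugation by $C$.*

*Proof.* By (F1), it suffices to treat the conjugates of one group $K_0$. We have $G\le uK_0u^{-1}$ exactly when $uK_0$ is a fixed point of $G$ in $X=O(d)/K_0$. The fixed set $X^G$ is a compact submanifold with tangent spaces $(T_xX)^G$.

For $x\in X^G$, the infinitesimal action $\mathfrak o(d)\to T_xX$ is onto and $G$-equivariant. By averaging, it maps $\mathfrak c=\mathfrak o(d)^G$ onto $(T_xX)^G$. So the $C$-orbits in $X^G$ are open, and there are finitely many of them. ∎

Put
$$\mathfrak c_1=\bigoplus_{m_\pi=1}\operatorname{Im}D_\pi\subseteq\mathfrak c,\qquad \mathfrak l(v)=\{a\in\mathfrak c_1:av\in\mathfrak gv\}.$$
Call $(v_1,v_2,v_3)$ *good* if the following holds for every subspace $E=\bigoplus E_\pi$ of $\mathfrak c_1$ with $E_\pi\subseteq\operatorname{Im}D_\pi$: if the natural map
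$$E\longrightarrow\bigoplus_{i=1}^3E/(E\cap\mathfrak l(v_i))\tag{2}$$
is onto, then $E\subseteq\mathfrak l(v_1)$. Since $\mathfrak l(cv)=c\,\mathfrak l(v)c^{-1}$ for $c\in C$, the diagonal action of $C$ preserves goodness.

**Lemma 7.2.** *Almost every triple is good.*

*Proof.* Let $C_1=\exp\mathfrak c_1$, a product of copies of $U(1)$ and $Sp(1)$. The algebra $\mathfrak l(v)$ is the projection to $\mathfrak c_1$ of the stabilizer algebra of $v$ for the group $G\times C_1$. By (F2) and Gaussian invariance, the algebras $\mathfrak l_i=\mathfrak l(v_i)$ are independent, uniformly random $C_1$-conjugates of one algebra $\mathfrak l$.

This algebra is the sum of its center and its simple ideals. A simple ideal projects to zero in each $\mathfrak u(1)$, and either to zero or isomorphically in each $\mathfrak{sp}(1)$. If it projects onto a factor, the other summands commute with it and so project to zero there.

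Thus the factors are partitioned into sets $J_0,J_1,\dots$, depending only on the conjugacy class of $\mathfrak l$, with two properties:

- The center is supported on $J_0$, and its projection to each $\mathfrak{sp}(1)$ has dimension at most one.
- Each other set $J$ supports one simple ideal, of the form $\{(R_\pi a)_{\pi\in J}:a\in\operatorname{Im}\mathbb H\}$ with $R_\pi\in SO(3)$.

Both $E$ and the $\mathfrak l_i$ split along this partition, so we treat one part at a time. Surjectivity of (2) gives
$$E=(E\cap\mathfrak l_1)+(E\cap\mathfrak l_2\cap\mathfrak l_3).$$
It therefore suffices on a part to have $\mathfrak l_2\cap\mathfrak l_3\subseteq\mathfrak l_1$.

*The part $J_0$.* Almost surely the projections of $\mathfrak l_2$ and $\mathfrak l_3$ to each $\mathfrak{sp}(1)$ meet only in zero. So $\mathfrak l_2\cap\mathfrak l_3$ lies in the $\mathfrak u(1)$ factors. Conjugation fixes these pointwise, so the intersection lies in $\mathfrak l_1$.

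*Another part with $|J|=1$.* Here $\mathfrak l_1$ is the whole factor.

*Another part with $|J|\ge3$.* The first coordinate of an element of $\mathfrak l_2\cap\mathfrak l_3$ is fixed by two independent Haar rotations, obtained by comparing its second and third coordinates. Almost surely these rotations have different axes, so the intersection is zero.

*Another part with $|J|=2$.* Each of the two spaces $E_\pi$ meets $\mathfrak l_i$ trivially. Hence each quotient in (2) has dimension at least $\frac12\dim E$. Surjectivity gives $\frac32\dim E\le\dim E$, so $E=0$.

None of the excluded null events depends on $E$. ∎

### 7.3 Proof of Theorem 3.3

Fix a closed $K\ge G$ that commutes with $Q$ and is not orbit equivalent to $G$. Let $Z$ be the set of $G$-principal vectors $v$ with $Kv=Gv$. Conjugation by $C$ preserves $G$ and $Q$. By Lemma 7.1 and (F2), it suffices to show that
$$\Phi:C\times Z^3\to V^3,\qquad\Phi(c,z_1,z_2,z_3)=(cz_1,cz_2,cz_3),$$
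has null image.

**The manifold $Z$.** Let $v\in Z$, with stabilizers $G_v$ and $K_v$. Then $K=GK_v=K_vG$. The group $K_v$ preserves the normal space $N_v=(\mathfrak gv)^\perp$. Write $N_v=F_v\oplus W_v$ orthogonally, where $F_v$ consists of the $K_v$-fixed vectors.

By (F2), the map $(gG_v,w)\mapsto g(v+w)$ identifies the product of $G/G_v$ and a small ball in $N_v$ with a tubular neighborhood of $Gv$. We claim that, in this neighborhood, $v+w\in Z$ if and only if $w\in F_v$.

If $w\in F_v$, then $K(v+w)=GK_v(v+w)=G(v+w)$. Conversely, let $v+w\in Z$ and $h\in K_v$. Then $v+hw=g(v+w)$ for some $g\in G$. Uniqueness of tubular coordinates gives $hw=w$, which proves the claim.

Thus $Z$ is a submanifold, possibly with components of different dimensions, and $(T_vZ)^\perp=W_v$. Moreover,
$$W_v\ne0\qquad\text{for every }v\in Z.\tag{3}$$
Otherwise $Z$ would contain an open set. For every $G$-invariant polynomial $f$ and every $h\in K$, we would have $f\circ h=f$ on that set, and hence everywhere. By (F3), $K$ would be orbit equivalent to $G$.

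**The space $E$.** For $a\in\mathfrak c$, let $\bar a=\int_Khah^{-1}dh\in\mathfrak c$. Put $E=\{a-\bar a:a\in\mathfrak c\}$.

The space $Q$ contains the projections onto the $V_\pi$, so this averaging respects the isotypic decomposition. When $m\ge2$, Hermitian matrices generate $\operatorname{Mat}_m(D)$, so $K$ commutes with that entire summand. Hence $E=\bigoplus E_\pi\subseteq\mathfrak c_1$.

Let $v\in Z$. Since $a$ commutes with $G$ and $K_v$ is transitive on $K/G$, we have $\bar a=\int_{K_v}hah^{-1}dh$. Thus $\bar av=\int_{K_v}hav\,dh$ is the projection of $av$ onto the $K_v$-fixed subspace of $V$. That subspace contains $F_v$ and is orthogonal to $W_v$. Writing $P$ for orthogonal projections, we obtain
$$P_{W_v}(av)=P_{N_v}\big((a-\bar a)v\big).\tag{4}$$

**Transversality.** Suppose that the image of $\Phi$ is not null. By Sard's theorem and Lemma 7.2, it contains a good regular value. Translating by $C$, we find a good triple $(z_1,z_2,z_3)\in Z^3$ such that $\Phi$ is a submersion at $(I,z_1,z_2,z_3)$. This says that
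$$\mathfrak c\to\bigoplus_iW_{z_i},\qquad a\mapsto(P_{W_{z_i}}az_i)_i,$$
is onto.

By (4), the map $b\mapsto(P_{N_{z_i}}bz_i)_i$ sends $E$ onto $\bigoplus_iW_{z_i}$. Its $i$-th coordinate has kernel $E\cap\mathfrak l(z_i)$. So (2) is onto, and goodness gives $E\subseteq\mathfrak l(z_1)$. Then $W_{z_1}=0$, contradicting (3). ∎

### 7.4 Proof of Lemma 3.4

The description of second moments by Gram matrices is standard; see Bendory and Edidin (2024). The use of spanning trees and cyclic products of inner products follows Chien and Waldron (2016).

**Rank-one generators.** The operator $S_i$ is the orthogonal projection of $t_it_i^{\mathsf T}$ onto $A$. On $V_\pi$, the operator $X\mapsto Xa$ has real trace $d_\pi\operatorname{Re}\operatorname{tr}a$, and $\langle X,Xa\rangle=\operatorname{Re}\operatorname{tr}(X^*Xa)$. So the $\pi$-component of $S_i$ is the Wishart matrix $X_i^*X_i/d_\pi$, where $X_i$ is the $\pi$-component of $t_i$.

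Almost surely this matrix has $\nu=\min(m,n)$ nonzero eigenvalues, which are simple and distinct from those for other $\pi$. On $V_\pi$, each has multiplicity $d_\pi$. Taking spectral projections gives $B=\bigoplus B_\pi$, where $B_\pi$ is generated by the matrices $v_{ia}v_{ia}^*$ for unit eigenvectors $v_{i1},\dots,v_{i\nu}\in D^m$.

We may take these $M$ orthonormal frames to be independent and uniformly distributed. Since $r=0$, we have $M\nu\ge m$. So almost surely they span $D^m$, and $V_0=V$. Also, almost surely no two vectors from different frames are orthogonal. If $m=1$, then $B_\pi=\mathbb R$. Assume now that $m\ge2$.

**Reduction to scalars.** Join two frame vectors when they are not orthogonal. This graph is connected. Choose a spanning tree rooted at $v_{11}$. Multiply the other vectors on the right by unit scalars so that inner products along tree edges are real. Let $F\subseteq D$ be the real subalgebra generated by all the inner products. It is a division algebra closed under conjugation.

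Multiplying projections along tree paths shows that $vw^*\in B_\pi$ for all frame vectors $v,w$. Since $(vp^*)(qw^*)=v(p^*q)w^*$, the algebra $B_\pi$ is exactly the span of the matrices $v\lambda w^*$ with $\lambda\in F$. Gram–Schmidt over $F$, applied to the frame vectors, gives an orthonormal basis of $D^m$. In this basis, $B_\pi=\operatorname{Mat}_m(F)$.

**Finding $F$.** For $D=\mathbb R$ there is nothing to prove. Otherwise, for each frame vector $w$, the product
$$\tau(w)=(v_{11}^*v_{21})(v_{21}^*w)(w^*v_{11})$$
is unchanged by the rescaling and lies in $F$. Complex and quaternionic frame manifolds are connected. So an analytic function of the frames that is nonzero at one point is nonzero almost surely.

Take $v_{11}=e_1$ and $v_{21}\propto e_1+e_2$. If the first two coordinates of $w$ are a positive multiple of $(1,q)$, then $\tau(w)$ is a positive multiple of $1+q$. The choice $v_{31}\propto e_1+e_2\mathbf i$ shows that $F\neq\mathbb R$ almost surely. This settles $D=\mathbb C$.

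For $D=\mathbb H$, we have $F=\mathbb H$ as soon as two values of $\tau$ fail to commute. This happens almost surely in the following two cases.

- If $M\ge4$, take also $v_{41}\propto e_1+e_2\mathbf j$.
- If $\nu\ge2$ and $m\ge3$, take the orthogonal vectors $v_{31}\propto e_1+e_2\mathbf i+e_3$ and $v_{32}\propto e_1+e_2\mathbf j+e_3(\mathbf k-1)$.

In the remaining cases, $M=3$ and either $m=2$ or $n=1$. Since $m\le3n$, these are the exceptional cases. Here the three projections $v_{i1}v_{i1}^*$ generate $B_\pi$: for $m=\nu=2$, the algebra they generate contains $I$, and the other three projections are their complements. The graph on three vectors has a single edge outside its spanning tree. So $F$ is generated by one non-real element and is conjugate in $\mathbb H$ to $\mathbb C$. ∎

### 7.5 Proof of Lemma 3.5

It suffices to prove, for each $\pi$, that the subgroup of $\Gamma$ fixing the admissible forms of $V_\pi$ contains $G$ and commutes with $Q_\pi$. This assertion is unchanged if $T$ is replaced by $cT$ with $c\in C$. If Step 3 does not apply to $V_\pi$, then $Q_\pi\subseteq B$ by Lemma 3.4, and the assertion holds.

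In the other cases, $U$ is an irreducible complex representation of $G$. By Schur's lemma, the bilinear forms on $U$ that transform by a given character form a space of dimension at most one. So there are only finitely many $G$-stable lines of forms. Every admissible form spans one of them.

**The case $D=\mathbb C$, $m\ge2$.** Here $U=\mathbb C^n$ does not depend on $T$. A fixed nonzero form is almost surely nonzero on the first two columns of $X_1$. So there is no admissible form. Since $Q_\pi\subseteq B$, the assertion holds.

**The exceptional case.** Regard $U=\mathbb H^n$ as a right $\mathbb C$-vector space, and write
$$x^*y=\langle x,y\rangle_{\mathbb C}+\mathbf j\,\omega_0(x,y).$$
The form $\omega_0$ is alternating, $\mathbb C$-bilinear, nondegenerate and $G$-invariant. A unitary map of $U$ fixes $\omega_0$ exactly when it is $\mathbb H$-linear. Such a map commutes with $Q_\pi$.

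Move $T$ by an element of $C$ so that $B_\pi=\operatorname{Mat}_m(\mathbb C)$. Then each $X_i^*X_i$ has complex entries, so $\omega_0$ vanishes on all pairs of columns of $X_i$. It remains to prove that the admissible forms are exactly the nonzero multiples of $\omega_0$. For $n=1$ this is immediate, since the alternating forms on $\mathbb C^2$ make up one line. So let $n\ge2$, which forces $m=2$.

We construct a countable set $\mathcal F$ of alternating forms, independent of $T$. First include one form from each $G$-stable line of alternating forms. Next consider each class in Lemma 7.1 having a member $K$ that preserves $V_\pi$ and whose commutant on $V_\pi$ is the standard $\operatorname{Mat}_2(\mathbb C)$. Choose one such $K$ in the class, and include finitely many elements of $K\omega_0$ that span $\operatorname{span}_{\mathbb C}K\omega_0$.

For $\omega\in\mathcal F\setminus\mathbb C\omega_0$, put
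$$Y_\omega=\{(x,y)\in U^2:\omega_0(x,y)=\omega(x,y)=0\}.$$
The quadratic polynomial $\omega_0(x,y)$ has rank $4n\ge3$, so it is irreducible. It does not divide $\omega(x,y)$. Thus $Y_\omega$ has real codimension at least $4$, and $Y_\omega^3$ has codimension at least $12$ in $V_\pi^3$.

The group $C$ acts on $V_\pi$ through $Sp(2)$, which has dimension $10$. Therefore $C\cdot Y_\omega^3$ is null. We discard the countable union of these $C$-invariant null sets. For the remaining templates, in every normalization with $B_\pi=\operatorname{Mat}_2(\mathbb C)$:

> (5) A form in $\mathcal F$ that vanishes on the column pairs of $X_1,X_2,X_3$ lies in $\mathbb C\omega_0$.

In particular, every admissible form lies in $\mathbb C\omega_0$.

It remains to show that this line is $\Gamma$-stable. The commutant of $\Gamma$ on $V_\pi$ lies between $\operatorname{Mat}_2(\mathbb C)$ and $\operatorname{Mat}_2(\mathbb H)$. It contains the matrix units, so it equals one of these two algebras. If it is $\operatorname{Mat}_2(\mathbb H)$, then $\Gamma$ fixes $\omega_0$.

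Otherwise the commutant is $B_\pi$. Move $T$ by a further element of $C$ so that $\Gamma$ becomes the chosen representative $K$ of its class. Then $B_\pi$ is again the standard $\operatorname{Mat}_2(\mathbb C)$. The form $\omega_0$ vanishes on the three observed orbits, and $K$ preserves them. Hence every form in $K\omega_0$ vanishes on the three templates. By (5), $K\omega_0\subseteq\mathbb C\omega_0$. ∎

### 7.6 Proof of Theorem 3.1

**A reduction.** Let $V_*\subseteq V$ consist of the first $\min(m_\pi,Mn_\pi)$ columns of each $V_\pi$. It has codimension $r$. Consider the analytic map
$$C\times V_*^M\to V^M,\qquad(c,T)\mapsto cT.$$
It is onto. Indeed, the stacked $\pi$-components of $M$ templates form a matrix of rank at most $\min(m,Mn)$, and a unitary change of columns makes its remaining columns zero.

By Sard's theorem, the map is a submersion somewhere. By equivariance and analyticity, it is a submersion almost everywhere. By the theorems of Fubini and Sard, a set is then null if and only if its preimage is null. This gives:

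- **(R1)** A $C$-invariant subset of $V^M$ is null if and only if its intersection with $V_*^M$ is null in $V_*^M$.
- **(R2)** A subset of $O(d)\times V^M$ invariant under all maps $(u,T)\mapsto(uc^{-1},cT)$, $c\in C$, is null if and only if its intersection with $O(d)\times V_*^M$ is null there.

Since $\mathcal D_G(cT)=c\,\mathcal D_G(T)$, statement (R2) applies to the set on which any given rule errs, and to the set on which it answers.

**Part (a).** Our rule commutes with orthogonal maps. By (R1), we may take $T$ generic in $V_*^M$.

Apply Lemma 3.4 to the representation $V_*$. It gives $V_0=V_*$ and $\hat r=r$. The blocks are the spaces $V_\pi\cap V_*$, with $\delta=d_\pi$. A block is full exactly when $\min(m,Mn)=M\min(m,n)$, that is, when $\pi$ is saturated. So Step 1 tests precisely $(\star_M)$.

Suppose that the test is passed. By Lemma 3.5, the closed group from Step 3 contains $G|_{V_*}$ and commutes with its quadratic invariants. It also preserves the observed orbits. By Theorem 3.3, it is orbit equivalent to $G$ on $V_*$. This finishes the case $r=0$.

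If $r>0$, let $\chi$ be the one-dimensional representation in $(\star_M)$. Every irreducible constituent of $V_*^\perp$ is saturated and has dimension at most $r$. Hence $V_\chi=P_0\oplus V_*^\perp$. The group $\widehat G$ commutes with all symmetric operators on $P_0$, so it acts there by signs, and Step 4 is defined.

Now both $G$ and $\widehat G$ commute with $O(V_\chi)$. For any $x\in V$, choose $c\in O(V_\chi)$ with $cx\in V_*$. Then
$$\widehat Gx=c^{-1}\widehat Gcx=c^{-1}Gcx=Gx.$$
Lemma 2.1 gives (1).

**Part (b).** Suppose that $(\star_M)$ fails. We change the action of $G$ on $V_*^\perp$ to another sum of saturated irreducibles, so that the resulting group $G'\le O(d)$ has quadratic invariants $Q'\ne Q$. Then $G'$ is not orbit equivalent to $G$.

First suppose that $V_*^\perp$ contains an irreducible subspace $L$ of dimension at least two. Choose an isometric intertwiner $\iota$ from an irreducible subspace $L_0\subseteq V_*$ onto $L$, and extend it by zero. Then $q=\iota+\iota^{\mathsf T}\in Q$. For a unit vector $p\in L$, put $\rho=I-2pp^{\mathsf T}$, and let $g$ act as $\rho g\rho$.

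If $Q'=Q$, then $q-\rho q\rho$ commutes with $G$. Its restriction to $L_0$ is $2pp^{\mathsf T}\iota$, whose image is the line $\mathbb Rp$. This contradicts the irreducibility of $L$.

Otherwise $V_*^\perp$ contains a one-dimensional representation $\chi$. Since $(\star_M)$ fails, there is a saturated $\pi\ne\chi$ with $d_\pi\le r$. At least one of
$$\chi^{\oplus r}\qquad\text{and}\qquad\pi\oplus\chi^{\oplus(r-d_\pi)}$$
differs from $V_*^\perp$ in the multiplicity of $\chi$. Use it as the new action. For $0\ne v\in V_\chi\cap V_*$, the spaces $Qv$ and $Q'v$ are the old and new $\chi$-isotypic components. Their dimensions differ, so $Q'\ne Q$.

In both cases the numbers $\min(m_\pi,Mn_\pi)$ are unchanged. So (R2) holds for $G'$ with the same subspace $V_*$. For $T\in V_*^M$ we have $\mathcal D_G(T)=\mathcal D_{G'}(T)$. By (R2), for almost every $(u,T)\in O(d)\times V_*^M$, a sound rule errs for neither group. It must therefore abstain there. A final application of (R2) proves (b).

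**Part (c).** Let $G=Sp(1)$ act on $\mathbb H^{1\times2}$ from the left. Here $n=1$ and $m=2$, so $r=0$ for $M=2$.

For almost every $T$, the rows $t_1,t_2$ are independent over $\mathbb H$ and $t_1t_2^*\ne0$. Put $\lambda=t_1t_2^*/|t_1t_2^*|$. The quaternionic Gram matrix of $t_1$ and $\lambda t_2$ is real. Real Gram–Schmidt therefore gives a quaternionic orthonormal basis $e_1,e_2$ in which these two vectors have real coordinates.

Choose, measurably in $T$, a hyperplane reflection $\rho$ of $\mathbb H=\mathbb R^4$ that fixes $1$ and $\lambda^{-1}$. Define the orthogonal map
$$w_T(ae_1+be_2)=\rho(a)e_1+\rho(b)e_2 .$$
It fixes both templates and preserves both of their orbits.

Since $\rho$ fixes $1$ and reverses orientation, it reverses quaternion products. Thus $w_T$ sends $e_1+\mathbf ie_2$ and $\mathbf j(e_1+\mathbf ie_2)$, which share an orbit, to
$$e_1+\rho(\mathbf i)e_2\qquad\text{and}\qquad\rho(\mathbf j)e_1+\rho(\mathbf i)\rho(\mathbf j)e_2.$$
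These lie in different orbits, because $\rho(\mathbf i)$ and $\rho(\mathbf j)$ do not commute. Hence $w_TGw_T^{-1}$ is not orbit equivalent to $G$.

The map $(u,T)\mapsto(uw_T,T)$ preserves the measure and the observation, but changes the correct answer. A sound rule must therefore abstain almost everywhere. ∎

### 7.7 Proof of Corollary 3.2

In (i), we have $r=0$ for $M=3$.

For (ii), let $M=\lceil d/2\rceil\ge3$, and suppose that $r>0$. Then some $\pi$ is saturated, and $\dim V_*<d\le2M$. Each saturated $\pi$ contributes $Mn_\pi d_\pi$ to $\dim V_*$. So there is exactly one, and it has dimension one. Hence $(\star_M)$ holds for every $G$.

If instead $2M<d$, take $G=\{I,\operatorname{diag}(I_M,-I_{d-M})\}$. Both of its characters are saturated, and $r=d-2M>0$. So $(\star_M)$ fails. A rule that was almost surely correct for all groups would be sound, contradicting Theorem 3.1(b). ∎

### 7.8 Proof of Theorem 4.1

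We use a dimension count of the kind employed by Balan et al. (2006). Since $Y\subseteq Gt$, it suffices to show that almost surely $Y\subseteq Kt$ implies $Gt\subseteq Kt$, for all closed $K$ at once.

By (F1), we may fix a component $G_1$ of $G$ and consider only the conjugates $K_u=uK_0u^{-1}$ of one group. By (F3), the set
$$\mathcal I=\{(u,g_1,\dots,g_N)\in O(d)\times G_1^N:\ G_1t\not\subseteq K_ut,\ \ g_jt\in K_ut\text{ for all }j\}$$
is semialgebraic.

If $G_1t\not\subseteq K_ut$, then $\{g\in G_1:gt\in K_ut\}$ is a proper analytic subset of the connected manifold $G_1$. It is therefore empty or has dimension at most $\dim G-1$. So $\mathcal I$ is empty or satisfies
$$\dim\mathcal I\le\frac{d(d-1)}2+N(\dim G-1)<N\dim G.$$
Its projection to $G_1^N$ is null, and the sample avoids it almost surely. ∎
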